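\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Counting Proof of Stability in Quantum Entanglement Switching with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit MEW, the policy of Promponas, Valls, and Tassiulas for a quantum switch with $N$ clients and $M\le N$ memories. They used Lyapunov drift to bound the long-run average backlog by $N^2/\epsilon$ when the arrivals have conditional mean $\lambda$ given the queues and $\lambda$ has slack $\epsilon$ in the capacity region. We prove this theorem by counting. If each queue is drawn as a stack, a request leaves from the height at which it arrived. That observation replaces the whole drift calculation, and the only other ingredient is that a maximum is at least an average. Under the same hypotheses, the proof bounds the upper limit of the average expected backlog by $\sum_r\lambda_r/\epsilon\le M/(2\epsilon)$. The first of these bounds cannot be improved by a constant factor.
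\end{abstract}

\section{Introduction}

Many quantum algorithms call for more qubits than one processor offers, and a possible remedy is to link several processors through a quantum switch. The switch shares link-level entanglements (LLEs) with its clients and fuses them to fulfill requests for end-to-end entanglement. Every LLE occupies a quantum memory. When memories are scarce, the switch has to commit them before it learns which LLE attempts will succeed.

Vasantam and Towsley \cite{VT22} analyzed max-weight scheduling for a switch whose LLEs expire after one slot. Promponas, Valls, and Tassiulas \cite{PVT23} added the memory constraint and proved that their \emph{Maximum Expected Weight} (MEW) policy is throughput optimal (see also the journal version \cite{PVGT24}). Their proof follows the quadratic Lyapunov method of \cite{TE92,GNT06}. Closely related results exist for wireless networks. In brief, \cite{GCS12} studies a scheduler that first chooses which channels to observe and then whom to serve, and \cite{Nee09} gives a drift analysis of general two-stage decisions of this kind. The later work in \cite{VPT24} treats quantum switches with an equivalent dual gradient method. In sum, the simplest route to the theorem that we know of is the drift calculation: square the queue recursion, bound the second-order terms, compare the policy with a point of the capacity region, and telescope.

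In this paper, we keep only the comparison step and replace the other three with a count. The contributions are the following:
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of \cite{PVT23}, under the hypothesis on the mean arrivals that is used there (Sections \ref{sec:mew} and \ref{sec:proof}). The proof improves the bound $N^2/\epsilon$ to $\sum_r\lambda_r/\epsilon\le M/(2\epsilon)$.
\item We show that the hypothesis on the arrivals cannot be dropped, and that the constant in $\sum_r\lambda_r/\epsilon$ is best possible. We also show that the average expected backlog converges when the arrivals are i.i.d.\ and ties are broken by a fixed rule (Section \ref{sec:scope}). The main proof does not depend on these complements.
\item We obtain the same bound for the variant MEW2 when requests are bipartite and LLE attempts never fail (Section \ref{sec:mew2}).
\end{itemize}

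The ideas behind the count are classical. It is a weighted form of the level-crossing argument by which arrivals and departures see the same queue lengths \cite{Kle75}. Following packets by their position in a last-in-first-out buffer is also how \cite{HMNK} studies the delay of backpressure. Replacing a potential function with charges on individual items is the banker's view of amortized analysis \cite{Tar85}. We are not aware of an earlier use of this count to prove max-weight stability.

\section{Switch Model \& Operation}
\label{sec:model}

The model is that of \cite{PVT23}. We write $x\cdot y$ for the inner product, $|x|$ for the sum of the entries of a nonnegative vector, and $\mathbf 1$ for the all-ones vector.

\subsection{Requests and queues}

There are $N$ clients, $M\le N$ memories, and $R$ request types. Type $r$ involves a set $\Omega(r)$ of at least two clients. In slot $t=1,2,\dots$, the switch offers service $b(t)\in\{0,1\}^R$ and receives arrivals $A(t)\in\{0,1\}^R$. From a fixed initial state $Q(1)\in\mathbb Z_{\ge0}^R$, the queues follow
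\begin{align}
Q(t+1)=[Q(t)-b(t)]^+ + A(t).
\label{eq:queue}
\end{align}

\begin{assumption}
\label{as:arrivals}
There is a vector $\lambda$ such that $\E[A(t)\mid Q(t)]=\lambda$ for all $t$.
\end{assumption}

This is the property of the arrivals that \cite{PVT23} uses to derive its drift inequality \cite[Eq.~(15)]{PVT23}. It covers i.i.d.\ arrivals with any correlation between request types.

\subsection{Decisions in a time slot}

\subsubsection{Memory allocation}
The switch picks $m(t)$ from $\mathcal M=\{m\in\{0,1\}^N:|m|\le M\}$, where $m_n=1$ means that client $n$ receives a memory.

\subsubsection{Connectivity}
The successful LLE attempts form a binary vector $k(t)\le m(t)$. Given the past and $m(t)=m$, this vector equals $k$ with probability $\Prob(k;m)$. For instance, each client $n$ with a memory may succeed independently with probability $p_n$. Unused LLEs are lost at the end of the slot.

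\subsubsection{Service}
A request consumes one LLE from each of its clients. Hence, $b(t)$ must lie in $\mathcal B(k(t))$, where
\[
\mathcal B(k)=\Big\{u\in\{0,1\}^R:\sum_{r:\,n\in\Omega(r)}u_r\le k_n\ \text{for all } n\Big\}.
\]

\section{Capacity Region and Stability of MEW}

This section recalls the capacity region (Section \ref{sec:capacity}), states the theorem (Section \ref{sec:mew}), and examines its hypotheses and its constant (Section \ref{sec:scope}).

\subsection{Capacity region}
\label{sec:capacity}

As in \cite{PVT23}, the capacity region $\Lambda$ consists of the vectors
\begin{align}
\sum_{m\in\mathcal M}\theta_m\sum_k\Prob(k;m)\sum_{u\in\mathcal B(k)}\delta^{m,k}_u\,u,
\label{eq:capacity}
\end{align}
where $\theta$ is a probability distribution on $\mathcal M$ and each $\delta^{m,k}$ is one on $\mathcal B(k)$. We use nothing about $\Lambda$ beyond this formula.

\subsection{MEW and its backlog}
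\label{sec:mew}

In slot $t$, MEW performs the following steps and then applies \eqref{eq:queue}. Ties may be broken arbitrarily.
\begin{itemize}
\item[] \textbf{(S1)} Choose $m(t)\in\mathcal M$ to maximize
\[
\sum_k\Prob(k;m)\max_{u\in\mathcal B(k)}Q(t)\cdot u .
\]
\item[] \textbf{(S2)} Attempt the LLEs and observe $k(t)$.
\item[] \textbf{(S3)} Choose $b(t)\in\mathcal B(k(t))$ to maximize $Q(t)\cdot b(t)$.
\end{itemize}

\begin{theorem}
\label{th:main}
In the model of Section \ref{sec:model}, let Assumption \ref{as:arrivals} hold, and let $\hat b\in\Lambda$ and $\epsilon>0$ satisfy $\lambda+\epsilon\mathbf 1\le\hat b$. Put $H=\sum_r(1+2+\dots+Q_r(1))$. Under MEW, for every $T\ge1$,
\begin{align}
\frac1T\sum_{t=1}^T\E|Q(t)|\le\frac{|\lambda|}{\epsilon}+\frac{H}{\epsilon T}.
\label{eq:finite}
\end{align}
In particular, the queues are strongly stable, with
\begin{align}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E|Q(t)|
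\le\frac{|\lambda|}{\epsilon}\le\frac{M}{2\epsilon}\le\frac{N^2}{\epsilon}.
\label{eq:limit}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:proof}.
\end{IEEEproof}

The bound $N^2/\epsilon$ in \eqref{eq:limit} is Theorem 1 of \cite{PVT23}. The idea of the proof is to read the weight $Q(t)\cdot b(t)$ as the total height of the requests that are taken off the stacks. On average, MEW takes off at least $Q(t)\cdot\lambda+\epsilon|Q(t)|$ per slot, while the arrivals put on at most $Q(t)\cdot\lambda+|\lambda|$. No more can come off than was put on, so $\epsilon|Q(t)|$ averages at most $|\lambda|$.

The total height of the stacks is quadratic in $Q(t)$, so the count is a combinatorial counterpart of the Lyapunov method. What it saves is the calculation. There is no square to expand, no inequality to remove $[\cdot]^+$, no second-order remainder to bound, and no drift to sum. For example, \cite{PVT23} controls the remainder by assuming $\|A(t)\|^2\le N^2$. That is not automatic in the model, since seven clients already have $56$ bipartite and tripartite request types. The count has no such term.

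A careful drift calculation can also produce bounds that scale with $|\lambda|/\epsilon$; see \cite[Eq.~(5)]{Nee08} for a wireless downlink. Drift moreover applies to real-valued queues, whereas the count uses that requests are discrete.

\subsection{Scope and tightness}
\label{sec:scope}

\subsubsection{The arrivals}
The statement in \cite{PVT23} calls $\lambda$ the long-term arrival rate, and Assumption \ref{as:arrivals} enters in its proof. A long-term rate alone is not enough for any policy. Take $N=3$, $M=2$, $\Omega(1)=\{1,2\}$, $\Omega(2)=\{1,3\}$, and LLE attempts that never fail. Then at most one request is served per slot, and $(1/2,1/2)\in\Lambda$. Let both types arrive in each of the first $L$ slots of every period of $4L$ slots, and at no other time. The long-term rates are $(1/4,1/4)$, so we may take $\epsilon=1/4$. The backlog is at least $j$ after the $j$th slot of a burst, and so its long-run average is at least $(L+1)/8$. This exceeds $N^2/\epsilon=36$ once $L\ge288$.

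\subsubsection{The constant}
Keep $N=3$ and $M=2$, but take a single request type $\Omega(1)=\{1,2\}$ with $p_1=p<1$ and $p_2=1$. Let the arrivals be i.i.d.\ with mean $\lambda=p-\epsilon>0$ and independent of the LLE attempts. Under MEW, the queue is a birth--death chain. It leaves $0$ with probability $\lambda$. Elsewhere, it moves up with probability $\lambda(1-p)$ and down with probability $p(1-\lambda)$. By detailed balance, the stationary queue is nonempty with probability $\lambda/p$, and is then geometric with mean $p(1-\lambda)/\epsilon$. Its mean is therefore $(1-\lambda)\lambda/\epsilon$. Since $\lambda$ can be arbitrarily small, $|\lambda|/\epsilon$ in \eqref{eq:limit} cannot be replaced by $c|\lambda|/\epsilon$ for any constant $c<1$.

\subsubsection{The limit}
The theorem in \cite{PVT23} is written with $\lim$, but its proof bounds the upper limit, as the definition of strong stability requires \cite{Nee09}. For completeness, we check that the limit exists in the usual time-homogeneous setting.

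\begin{proposition}
\label{pr:limit}
In Theorem \ref{th:main}, suppose also that each $A(t)$ is drawn from one fixed distribution, independently of the past and of $(m(t),k(t),b(t))$. Suppose that ties are broken by a fixed, possibly randomized, rule that sees only $Q(t)$ in (S1) and only $(Q(t),m(t),k(t))$ in (S3). Then the upper limit in \eqref{eq:limit} is a limit.
\end{proposition}
\begin{IEEEproof}
See Section \ref{sec:proof_limit}.
\end{IEEEproof}

\section{MEW2: Bipartite Requests and Reliable LLEs}
\label{sec:mew2}

Suppose that every request involves two clients and that $k(t)=m(t)$ always. Request types are then the edges of a graph on the clients, weighted by their backlogs. The policy MEW2 of \cite{PVT23} finds a heaviest matching among those with at most $M/2$ edges, gives memories to its endpoints, and serves it.

\begin{corollary}
\label{co:mew2}
Under the hypotheses of Theorem \ref{th:main}, with bipartite requests and LLE attempts that never fail, MEW2 satisfies \eqref{eq:finite} and \eqref{eq:limit}.
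\end{corollary}
\begin{IEEEproof}
See Section \ref{sec:proof_mew2}.
\end{IEEEproof}

\section{Conclusions}

We have derived the stability theorem for MEW from two facts: (i) a request in a stack keeps its height, and (ii) a maximum is at least an average. For arrivals with conditional mean $\lambda$ and slack $\epsilon$, they bound the long-run average backlog by $|\lambda|/\epsilon$. This is at most $M/(2\epsilon)$, whatever the number of clients and request types.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}
\label{sec:proof}

Queue lengths do not depend on the order of service, so regard each queue as a stack with heights $1,2,\dots$, where requests join and leave at the top. A request keeps its height for as long as it stays. If it leaves queue $r$ in slot $t$, that height is $Q_r(t)$. If it joins queue $r$ in slot $t$, that height is at most $Q_r(t)+1$. The heights of the initial requests add up to $H$. Every request that leaves by slot $T$ is an initial one or has joined by then, so adding up heights gives
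\begin{align}
\sum_{t=1}^T Q(t)\cdot b(t)\le H+\sum_{t=1}^T\big(Q(t)+\mathbf 1\big)\cdot A(t).
\label{eq:count}
\end{align}
Service offered to an empty queue adds zero to the left side.

Next, (S1)--(S3) give
\begin{align}
\E[Q(t)\cdot b(t)\mid Q(t)]
&=\max_{m\in\mathcal M}\sum_k\Prob(k;m)\max_{u\in\mathcal B(k)}Q(t)\cdot u\notag\\
&\ge Q(t)\cdot\hat b\notag\\
&\ge Q(t)\cdot\lambda+\epsilon|Q(t)|.
\label{eq:max}
\end{align}
The first inequality holds because, by \eqref{eq:capacity}, $Q(t)\cdot\hat b$ is the preceding expression with both maxima replaced by averages.

Take expectations in \eqref{eq:count}, using \eqref{eq:max} on the left and Assumption \ref{as:arrivals} on the right. The terms $\E[Q(t)\cdot\lambda]$ are finite, as $Q_r(t)\le Q_r(1)+t$, and they cancel. What remains is
\[
\epsilon\sum_{t=1}^T\E|Q(t)|\le H+T|\lambda|,
\]
which is \eqref{eq:finite}. Finally, each request served takes at least two of the $M$ memories, so $|\lambda|\le|\hat b|\le M/2$, and \eqref{eq:limit} follows. \hfill\IEEEQED

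\subsection{Proof of Proposition \ref{pr:limit}}
\label{sec:proof_limit}

Here $Q(t)$ is a time-homogeneous Markov chain on a countable set. For any such chain, $\frac1T\sum_{t\le T}\Prob(Q(t)=q)$ converges for each state $q$ \cite[Part I, \S6]{Chu67}. Hence, for each $K$, the finitely many states with $|q|\le K$ make a convergent contribution to $\frac1T\sum_{t\le T}\E|Q(t)|$. It suffices to show that the contribution of the other states tends to zero as $K\to\infty$, uniformly in $T$.

Let $F$ be the finite set formed by the initial state and all $q$ with $\epsilon|q|\le2|\lambda|$. Start the chain at any $x\in F$, let $H_x$ be the corresponding value of $H$, and put $\tau=\inf\{t\ge2:Q(t)\in F\}$. Inequality \eqref{eq:count} holds on every sample path, so we may apply it with horizon $\min(T,\tau-1)$. The event $\{t<\tau\}$ is determined by $Q(1),\dots,Q(t)$, and both \eqref{eq:max} and Assumption \ref{as:arrivals} now hold conditionally on these variables. The same cancellation gives
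\[
\E_x\sum_{t=1}^{\min(T,\tau-1)}\big(\epsilon|Q(t)|-|\lambda|\big)\le H_x .
\]
The first summand is at least $-|\lambda|$, and each later one is at least $\epsilon|Q(t)|/2$. Letting $T\to\infty$ shows that $\E_x\sum_{t<\tau}|Q(t)|$ is finite. By dominated convergence,
\[
g(K):=\max_{x\in F}\ \E_x\sum_{t<\tau:\ |Q(t)|>K}|Q(t)|
\]
tends to zero as $K\to\infty$.

Now cut the original trajectory at its visits to $F$. Slots $1,\dots,T$ are covered by the pieces that begin in those slots. By the Markov property, the states with $|q|>K$ contribute at most $g(K)$ in expectation to the piece that begins in a given slot, if there is one. Their contribution to the time average is therefore at most $g(K)$ for every $T$. \hfill\IEEEQED

\subsection{Proof of Corollary \ref{co:mew2}}
\label{sec:proof_mew2}

The matchings with at most $M/2$ edges are exactly the elements of $\bigcup_{m\in\mathcal M}\mathcal B(m)$. Thus, MEW2 attains
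\[
Q(t)\cdot b(t)=\max_{m\in\mathcal M}\max_{u\in\mathcal B(m)}Q(t)\cdot u .
\]
Since $\Prob(m;m)=1$, this gives the equality in \eqref{eq:max}, which is the only place where Section \ref{sec:proof} uses the policy. \hfill\IEEEQED

\end{document}
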